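# A Short Proof of the Convergence of SGD with Sliced Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein (SW) distance is a common loss for training generative neural networks by Stochastic Gradient Descent (SGD). Tanguy (2023) gave two convergence theorems for this training as the fixed step tends to zero: interpolated trajectories approach the sub-gradient flow, and the iterates of a noised projected scheme concentrate near critical points in the long run. Both were derived from the general theory of constant-step stochastic approximation. We prove them directly from one compactness argument, without invariant measures, recurrence theorems or conservative calculus. We need neither the growth assumption on the network nor the assumption that the measures are discrete. The original statements omit some hypotheses on the initialisation, the noise and the projection radius. We supply these, and show by counterexamples that they cannot be dropped.

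## 1 Introduction

### 1.1 The Sliced Wasserstein Distance as a Training Loss

Optimal transport between two point clouds on a line reduces to sorting. The SW distance (Rabin et al., 2012) exploits this by averaging transport costs over one-dimensional projections, which makes it cheap enough for training generative networks (Deshpande et al., 2018). Sorting and non-smooth activations make the loss non-smooth and non-convex in the parameters, so the classical analysis of SGD does not apply.

### 1.2 Related Works

Tanguy (2023) obtains his Theorems 1 and 2 by applying Theorems 2 and 6 of Bianchi, Hachem and Schechtman (2022). These belong to the theory of Roth and Sandholm (2013) and Bianchi, Hachem and Salim (2019). In that theory, limits of trajectories are identified through tightness and weak $L^1$ convergence of velocities. The long run takes three more steps: constructing invariant laws of the chain, showing that their limits are invariant for a set-valued flow, and applying a set-valued Poincaré recurrence theorem (Faure and Roth, 2013). We know of no more direct proof. The recent work of Le (2026) on transport losses concerns the large-sample limit instead.

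Several of our ingredients are borrowed.

- Extracting limit curves is the ODE method (Benaïm et al., 2005), and identifying them by local convexity is classical (Filippov, 1988).
- Using densities to keep the iterates away from kinks is due to Bianchi et al. (2022), as is, we believe, the exclusion of a null set of radii. The Hessian bound in Proposition 3 is Tanguy's.
- Our description of path differentiability goes back to Valadier (1989) and Borwein and Moors (1998). Its stability under expectation was proved by Bolte, Le and Pauwels (2023), also with Fubini's theorem.
- The energy identity (9) is of the type used by Davis et al. (2020). Averaged Lyapunov arguments appear, for vanishing steps, in Bolte, Pauwels and Ríos-Zertuche (2020) and Bianchi and Ríos-Zertuche (2021).

### 1.3 Contributions

**One argument for both theorems.** Along a summable sequence of steps, the noise vanishes almost surely, so we can argue path by path. A separating hyperplane then shows that limit curves follow the flow (Proposition 2), which gives Theorem 1. For Theorem 2, we consider the decrease of the loss over one unit of time, late in training. It is asymptotically non-negative and its mean tends to zero. It therefore tends to zero, and the limit curves are at rest (Proposition 5). This observation replaces the ergodic theory above.

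**Exact scope.** Our Assumptions A–E are implied by Tanguy's Assumptions 1, 2, 3, 5 and 7 respectively. His Assumptions 4 (growth) and 6 (discrete measures) are never used, and Theorem 2 does not use his Assumption 5.

Read literally, both original statements are false, as Appendix A shows. The first needs a hypothesis on the initial law. The second needs centred noise, can fail for a null set of radii, and can fail for compactly supported noise. We prove it for all centred noises with a positive density, including the Gaussian noise that Tanguy proposes. For every other centred density, we prove it whenever the expected loss converges, and in time average unconditionally.

## 2 SGD on the Minibatch SW Loss

Let $T:\mathbb R^d\times\mathbb R^{d_x}\to\mathbb R^{d_y}$ be a network with parameter $u\in\mathbb R^d$, input law $\mu_x$ and target law $\mu_y$. A sample $z=(x_1,\dots,x_n,y_1,\dots,y_n,\theta)$ consists of independent points $x_i\sim\mu_x$ and $y_i\sim\mu_y$ and a uniform direction $\theta\in\mathbb S^{d_y-1}$. For a permutation $\tau$, set
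$$f_\tau(u,z)=\frac1n\sum_{i=1}^n\big(\theta^\top T(u,x_i)-\theta^\top y_{\tau(i)}\big)^2,\qquad f=\min_\tau f_\tau,\qquad F(u)=\mathbb E f(u,z).$$
Thus $f$ is the squared 2-Wasserstein distance between the projected batches, and $F$ is the minibatch SW loss.

**Assumption A.** Each $T(\cdot,x)$ is $\mathcal C^2$ on an open set $U(x)$ with Lebesgue-null complement.

**Assumption B.** $T$ is Lipschitz.

**Assumption C.** $\mu_x$ and $\mu_y$ have compact supports. We write $R_y$ for the largest norm on the support of $\mu_y$.

In Tanguy's setting, $U(x)$ is the union of the smooth pieces. The stochastic gradient is
$$\varphi(u,z)=\frac2n\sum_{i=1}^n\partial_uT(u,x_i)^\top\theta\theta^\top\big(T(u,x_i)-y_{\tau(i)}\big),\qquad\bar\varphi(u)=\mathbb E\varphi(u,z),$$
where $\tau=\tau(u,z)$ is a minimising permutation and $\partial_uT(u,x):=0$ for $u\notin U(x)$. The choices of $U$ and $\tau$ are understood to be measurable. By Assumptions B and C, the functions $f_\tau$, $f$ and $F$ are Lipschitz in $u$ on bounded sets, uniformly in $z$, and for some constant $A$,
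$$\|\varphi(u,z)\|\le A(1+\|u\|).\tag{1}$$

Let $\pi_r$ be the projection onto the closed ball $B_r$ centred at $0$. The normal cone $\mathcal N_r(u)$ is $\{0\}$ if $\|u\|<r$ and $\mathbb R_+u$ if $\|u\|=r$. We study the recursion
$$u^{t+1}=\pi_r\big(u^t-\alpha\varphi(u^t,z^{t+1})+\alpha\xi^{t+1}\big),\tag{2}$$
where $u^0$ and the i.i.d. sequences $(z^t)$ and $(\xi^t)$ are independent. There are two cases.

- *Plain SGD:* $r=\infty$ and $\xi=0$.
- *Noised projected SGD:* $r<\infty$, and $\xi$ is integrable and centred. The noise level is included in $\xi$.

For a locally Lipschitz function $g$, write $\Delta_\varepsilon g(u;h)=(g(u+\varepsilon h)-g(u))/\varepsilon$. We use only the basic properties of the Clarke differential $\partial_Cg$ (Clarke, 1990, §2.1 and Theorem 2.5.1). It is locally bounded, has a closed graph and non-empty convex compact values, and satisfies
$$\{\langle v,h\rangle:v\in\partial_Cg(u)\}=\Big[\liminf_{u'\to u,\ \varepsilon\downarrow0}\Delta_\varepsilon g(u';h),\ \limsup_{u'\to u,\ \varepsilon\downarrow0}\Delta_\varepsilon g(u';h)\Big].\tag{3}$$

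**Proposition 1.** *Under Assumptions A–C, the set $\mathcal R=\{u: u\in U(x)\text{ for }\mu_x\text{-a.e. }x\}$ has null complement, and $\bar\varphi(u)\in\partial_CF(u)$ for every $u\in\mathcal R$.*

*Proof.* The first claim is Fubini's theorem. Fix $u\in\mathcal R$ and $h\in\mathbb R^d$. For almost every $z$, freezing the permutation $\tau=\tau(u,z)$ gives
$$\Delta_\varepsilon f(u;h)\le\Delta_\varepsilon f_\tau(u;h)\xrightarrow[\varepsilon\downarrow0]{}\langle\varphi(u,z),h\rangle.$$
By dominated convergence and (3), $\min_{v\in\partial_CF(u)}\langle v,h\rangle\le\langle\bar\varphi(u),h\rangle$. Since $h$ is arbitrary, no hyperplane strictly separates $\bar\varphi(u)$ from $\partial_CF(u)$. ∎

## 3 Convergence of the Interpolated Trajectories

The *interpolation* of a trajectory of step $\alpha$ is the curve that equals $u^t$ at time $\alpha t$ and is affine in between. Locally uniform convergence of curves is metrised by
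$$d_c(\gamma,\gamma')=\sum_{j\ge1}2^{-j}\min\Big(1,\max_{[0,j]}\|\gamma-\gamma'\|\Big).$$
A *flow line* is a locally absolutely continuous curve $\gamma:\mathbb R_+\to B_r$ such that
$$-\dot\gamma(s)\in\partial_CF(\gamma(s))+\mathcal N_r(\gamma(s))\quad\text{for a.e. }s.\tag{4}$$
The next result covers both schemes.

**Proposition 2.** *Suppose Assumptions A–C hold and $\sum_k\alpha_k<\infty$. Let $(u_k^t)_t$ follow (2) with step $\alpha_k$, all with the same $(z^t,\xi^t)$, starting in a fixed compact subset of $B_r$. Suppose that all the $u_k^t$ lie in $\mathcal R$ almost surely. Then, almost surely, the interpolations form a relatively compact sequence for $d_c$, and all its cluster points are flow lines.*

*Proof.* **Compactness.** Fix an integer $S$ and consider indices $t\le S/\alpha_k$. The iterates are bounded by a deterministic constant. This is clear if $r<\infty$, and for plain SGD (1) gives $1+\|u_k^t\|\le e^{AS}(1+\|u_k^0\|)$. Hence $\|\varphi(u_k^t,\cdot)\|\le G$ for a constant $G$.

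The errors $e_k^t=\bar\varphi(u_k^t)-\varphi(u_k^t,z^{t+1})$ are martingale differences, so Doob's inequality gives
$$\mathbb E\max_{t\le S/\alpha_k}\Big\|\alpha_k\sum_{i<t}e_k^i\Big\|^2\le4SG^2\alpha_k.$$
The right side is summable in $k$, so these maxima tend to $0$ almost surely. With $m=\mathbb E\|\xi\|$, the strong law of large numbers gives $\sum_{i\le t}\xi^i=o(t)$ and $\sum_{i\le t}\|\xi^i\|=mt+o(t)$.

The projection subtracts a vector $\alpha_kw_k^t$ with $w_k^t\in\mathcal N_r(u_k^{t+1})$, and it does not lengthen the step. So, almost surely, as $k\to\infty$ and uniformly in $t\le t'\le S/\alpha_k$,
$$u_k^t-u_k^{t'}=\alpha_k\sum_{t\le i<t'}\big(\bar\varphi(u_k^i)+w_k^i\big)+o(1),\tag{5}$$
$$\|u_k^t-u_k^{t'}\|\le(G+m)\,\alpha_k(t'-t)+o(1).\tag{6}$$
Fix an outcome for which this holds for every $S$ and all iterates lie in $\mathcal R$. By (6), the interpolations are equicontinuous on bounded intervals. The Arzelà–Ascoli theorem gives relative compactness, and (6) shows that every cluster point $\gamma$ is locally Lipschitz.

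**Identification.** Pass to a subsequence converging to $\gamma$. Suppose that the inclusion in (4) fails at a time $s$ where $\gamma$ is differentiable, and put $u=\gamma(s)$. Separating $-\dot\gamma(s)$ from the closed convex set $\partial_CF(u)+\mathcal N_r(u)$ gives $h$ and $c$ with
$$\max_{v\in\partial_CF(u)}\langle h,v\rangle<c<\langle h,-\dot\gamma(s)\rangle,\tag{7}$$
and with $\langle h,u\rangle\le0$ if $\|u\|=r$. In that case, subtracting a small multiple of $u$ from $h$ makes $\langle h,u\rangle<0$ and preserves (7). For all $u'$ in some neighbourhood $W$ of $u$ in $B_r$, we then have $\langle h,\cdot\rangle\le c$ on $\partial_CF(u')$ and $\langle h,\cdot\rangle\le0$ on $\mathcal N_r(u')$.

For small $\delta>0$ and large $k$, the iterates with indices from $\lfloor s/\alpha_k\rfloor$ to $\lfloor(s+\delta)/\alpha_k\rfloor$ lie in $W$. Proposition 1 and (5) yield $\langle h,\gamma(s)-\gamma(s+\delta)\rangle\le c\delta$. Letting $\delta\downarrow0$ contradicts (7). ∎

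To keep plain SGD in $\mathcal R$, we use a bound on second derivatives.

**Assumption D.** There is $M>0$ such that $|\partial^2_{u_iu_j}(T_aT_b)|\le M$ and $\|\partial^2_{u_iu_j}T\|\le M$ for all indices $i,j,a,b$, all $x\in\operatorname{supp}\mu_x$ and all $u\in U(x)$.

**Proposition 3.** *Under Assumptions A–D, let $\alpha<\alpha_0:=\big((d_y^2+2R_y)\,d\,M\big)^{-1}$. If $u^0$ has a density, so does every iterate of plain SGD.*

*Proof.* Fix $z$. The open set $U=\bigcap_iU(x_i)$ has null complement. Expanding the squares shows that on $U$ the entries of $\nabla^2f_\tau$ are bounded by $(d_y^2+2R_y)M$, so its operator norm is at most $1/\alpha_0$. Thus $\mathrm{id}-\alpha\nabla f_\tau$ is a local $\mathcal C^1$ diffeomorphism on $U$, and preimages of null sets under it are null. The same holds for $\mathrm{id}-\alpha\varphi(\cdot,z)$, which agrees at each point of $U$ with one of these $n!$ maps. Since $z^{t+1}$ is independent of $u^t$, the claim follows by induction. ∎

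Let $S_{-\partial_CF}(\mathcal K)$ be the set of flow lines for $r=\infty$ that start in $\mathcal K$.

**Theorem 1.** *Suppose Assumptions A–D hold. Let $u^0$ have a density supported in a compact set $\mathcal K$, and let $u_\alpha$ be the interpolation of plain SGD with step $\alpha$. Then for every $\eta>0$,*
$$\lim_{\alpha\to0}\mathbb P\big(d_c(u_\alpha,S_{-\partial_CF}(\mathcal K))>\eta\big)=0.$$

*Proof.* Any sequence of steps tending to $0$ has a summable subsequence in $(0,\alpha_0)$. Along it, the iterates lie in $\mathcal R$ almost surely by Propositions 1 and 3. By Proposition 2, the distance tends to $0$ almost surely, hence in probability. ∎

## 4 Convergence of the Noised Projected Scheme

From now on $r<\infty$. The generalised critical points form the set
$$\mathcal C_r=\{u\in B_r:0\in\partial_CF(u)+\mathcal N_r(u)\}.$$

A locally Lipschitz function $g$ is *path differentiable* (Bolte and Pauwels, 2021) if, for every absolutely continuous curve $\gamma$ and almost every $s$, we have $(g\circ\gamma)'(s)=\langle v,\dot\gamma(s)\rangle$ for all $v\in\partial_Cg(\gamma(s))$. By (3), this is equivalent to the existence, for every such $\gamma$ and almost every $s$, of the limit
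$$Dg(s):=\lim_{u'\to\gamma(s),\ \varepsilon\downarrow0}\Delta_\varepsilon g\big(u';\dot\gamma(s)\big).\tag{8}$$
Indeed, where $\gamma$ and $g\circ\gamma$ are differentiable, taking $u'=\gamma(s)$ shows that the limit can only be $(g\circ\gamma)'(s)$.

**Assumption E.** Every coordinate of every $T(\cdot,x)$ is path differentiable.

**Proposition 4.** *Under Assumptions B, C and E, the loss $F$ is path differentiable.*

*Proof.* Fix $\gamma$ and $z$. The existence of (8) is preserved by sums and products. So for almost every $s>0$, all the $Df_\tau(s)$ exist, and $f\circ\gamma$ and all the $f_\tau\circ\gamma$ are differentiable at $s$.

If $\tau$ is minimising at $\gamma(s)$, then $(f_\tau-f)\circ\gamma$ has a minimum at $s$, so $Df_\tau(s)=(f\circ\gamma)'(s)$. Near $\gamma(s)$, the function $f$ is the minimum of these particular $f_\tau$. Hence $\Delta_\varepsilon f$ lies between the least and the greatest of their quotients $\Delta_\varepsilon f_\tau$, and $Df(s)$ exists.

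The set of $(s,z)$ where it exists is measurable, because $u'$ and $\varepsilon$ may be taken rational in (8). By Fubini's theorem, for almost every $s$ it exists for almost every $z$. For such $s$, dominated convergence shows that $DF(s)$ exists. ∎

The next proposition is the core of the long-run analysis.

**Proposition 5.** *In the setting of Proposition 2, suppose also that $r<\infty$ and Assumption E holds. Let $Z_k=F(u_k^0)-F\big(u_k^{\lceil1/\alpha_k\rceil}\big)$. If $\mathbb EZ_k\to0$, then $d(u_k^0,\mathcal C_r)\to0$ almost surely along a subsequence.*

*Proof.* On a flow line, write $-\dot\gamma(s)=v+w$ as in (4), with $s>0$. If $w\ne0$, then $\|\gamma\|^2$ is maximal at $s$, so $\langle w,\dot\gamma(s)\rangle=0$. Proposition 4 therefore gives $(F\circ\gamma)'=\langle v,\dot\gamma\rangle=-\|\dot\gamma\|^2$ almost everywhere, and
$$F(\gamma(0))-F(\gamma(1))=\int_0^1\|\dot\gamma(s)\|^2\,ds.\tag{9}$$

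By Proposition 2 and (9), $\liminf Z_k\ge0$ almost surely. The $Z_k$ are uniformly bounded, so their negative parts satisfy $\mathbb EZ_k^-\to0$. Hence
$$\mathbb E|Z_k|=\mathbb EZ_k+2\,\mathbb EZ_k^-\to0.$$
Take a subsequence along which $Z_k\to0$ almost surely. By (9), each of its limit curves is constant on $[0,1]$, and so starts in $\mathcal C_r$ by (4). Relative compactness gives the claim. ∎

The projection puts mass on the sphere $\partial B_r$, so this sphere must not consist of kinks of the network. Call $r$ *regular* if $\partial B_r\setminus\mathcal R$ has zero surface measure. Almost every $r$ is regular, by Proposition 1 and polar coordinates. For a smooth network, where $U(x)=\mathbb R^d$, every $r$ is regular.

**Theorem 2.** *Suppose Assumptions A, B, C and E hold, $r$ is regular, and the centred noise has a density $\rho$. Let $(u_\alpha^t)$ follow (2) from any initial law. Fix $\eta>0$ and put $p_\alpha(t)=\mathbb P\big(d(u_\alpha^t,\mathcal C_r)>\eta\big)$.*

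1. *If $\rho>0$ almost everywhere, then*
$$\lim_{\alpha\to0}\ \limsup_{t\to\infty}\ p_\alpha(t)=0.\tag{10}$$
2. *For any $\rho$, (10) holds provided that $\mathbb EF(u_\alpha^t)$ converges as $t\to\infty$ for each small $\alpha$.*
3. *For any $\rho$, (10) holds with $p_\alpha(t)$ replaced by $\frac1t\sum_{i=1}^tp_\alpha(i)$.*

*Proof.* The point being projected in (2) has a density, and $\pi_r^{-1}(\mathcal R^c)$ is null because $r$ is regular. So $u_\alpha^t\in\mathcal R\cap B_r$ almost surely for $t\ge1$. Set
$$b_\alpha(t)=\mathbb EF(u_\alpha^t)-\mathbb EF\big(u_\alpha^{t+\lceil1/\alpha\rceil}\big).$$

*Item 2.* Here $b_\alpha(t)\to0$ as $t\to\infty$. If (10) fails, there are $c>0$, summable steps $\alpha_k$ and times $t_k\ge1$ with $p_{\alpha_k}(t_k)\ge c$ and $b_{\alpha_k}(t_k)\to0$. Start the $k$-th trajectory of Proposition 5 from the law of $u_{\alpha_k}^{t_k}$. By the Markov property, $\mathbb EZ_k=b_{\alpha_k}(t_k)\to0$. Proposition 5 then contradicts $p_{\alpha_k}(t_k)\ge c$.

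*Item 3.* Argue in the same way, starting from the average of the laws at times $1,\dots,t_k$. This replaces $p_\alpha$ and $b_\alpha$ by their time averages. The average of $b_\alpha$ tends to $0$ because its sum telescopes and $F$ is bounded on $B_r$.

*Item 1.* Fix $\alpha$. For two starting points in $B_r$ and the same $z$, the points being projected are translates of $\alpha\xi$ by vectors at most $\alpha R$ apart, where $R=2r/\alpha+2A(1+r)$. The total variation distance between the two transition laws is thus at most
$$q=\max_{\|v\|\le R}\tfrac12\|\rho-\rho(\cdot-v)\|_{L^1}.$$
Translation is continuous in $L^1$ and $\rho>0$, so $q<1$. A Markov kernel whose transition laws are pairwise within $q$ contracts total variation by the factor $q$ (Dobrushin, 1956). The laws of $u_\alpha^t$ therefore form a Cauchy sequence in total variation, and item 2 applies. ∎

## 5 Conclusion and Outlook

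Both theorems follow from Proposition 2, and the second needs in addition only a chain rule and a first-moment argument. Theorem 2 covers continuous input laws of compact support, a case that Tanguy (2023) left open. Transport enters only through the formula $f=\min_\tau f_\tau$, so the method should suit other minibatch matching losses. Since it relies on compactness, it gives no rate in $\alpha$.

## Appendix A. The Added Hypotheses Cannot Be Dropped

The proofs above do not use this appendix.

Take $n=d_y=1$, $\mu_y=\delta_0$ and $\mu_x$ uniform on $\{0,1\}$. Let $V_0,V_1$ be bounded, Lipschitz, path differentiable, and piecewise $\mathcal C^2$ with bounded Hessians. Define $V_x$ by linear interpolation for $x\in[0,1]$, constant in $x$ beyond, and put $T(u,x)=\sqrt{C+V_x(u)}$ with $C$ large. All seven of Tanguy's assumptions then hold. Moreover $f=C+V_x$, and $\varphi$ equals $\nabla V_x$ on the pieces and $0$ on their boundaries.

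We write $V$ when $V_0=V_1$. Unbounded formulas are understood to be truncated far from the region considered.

### A.1 The Initial Law and the Mean of the Noise

Theorem 1 clearly requires $u^0\in\mathcal K$ almost surely. It also fails without a density. For $V(u)=2u+|u|$ and $u^0=0$, SGD never moves, whereas flow lines leave $0$ at speed at least $1$.

For $V(u)=u^2$ we have $\mathcal C_r=\{0\}$. Gaussian noise of mean $b\neq0$ gives the centred scheme for $u^2-bu$. By Theorem 2, its iterates concentrate at $\pi_r(b/2)\ne0$.

### A.2 The Radius

Take $d=2$, $r=1$, standard Gaussian noise, and
$$V_0=-2u_2,\qquad V_1=-2u_1+2u_2+(\|u\|^2-1)_+.$$
Then $\mathcal C_1=\{e_1\}$. The drift $-\bar\varphi$ is $e_1$ in the open disc, but $e_2$ on the circle.

By the contraction in the proof of Theorem 2, the law of $u_\alpha^t$ converges in total variation to a stationary law. Start from that law, and let $q$ be the mass it gives to the circle. We have $u^1-u^0=\alpha(-\varphi+\xi-\lambda u^1)$, where $0\le\lambda\le\|\varphi\|+\|\xi\|$ and $\lambda=0$ unless $\|u^1\|=1$. Taking expectations gives
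$$(1-q)e_1+qe_2=\mathbb E[\lambda u^1].$$
If (10) held for all $\eta$, then $u^1\to e_1$ in probability as $\alpha\to0$. By Cauchy–Schwarz, the second coordinate gives $q\to0$. The first then gives $1-q\le\|\lambda\|_{L^2}\sqrt q\to0$, a contradiction.

### A.3 Compactly Supported Noise

We show that (10) can fail for uniform noise, even with a regular radius and an initial density. The iterates will climb a fractal arc and fall back on a fixed schedule. Ríos-Zertuche (2020) uses such a loop for deterministic vanishing steps. Here it must also stay exactly periodic despite the noise.

**Setting.** Write $u=(a,w)\in\mathbb R\times\mathbb R^3$ and call $w_3$ the height. Let $r=3$ and $\delta=1/100$. Take $\xi$ uniform on $[-\delta,\delta]^4$ and $u^0$ uniform on $[-\frac1{10},\frac1{10}]^3\times[-2,-1]$.

Let $\kappa:[0,1]\to\mathbb R^2$ be the von Koch curve from $(0,0)$ to $(1,0)$. We use two classical facts. First, $\|\kappa(a)-\kappa(a')\|\asymp|a-a'|^\beta$ with $\beta=\log3/\log4<1$. Second, the points $\kappa(i4^{-k})$ form a self-avoiding path in a triangular lattice of mesh $3^{-k}$.

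For $k\in\{20,30,40,\dots\}$, set $\alpha=3^{-k}$, $h=\delta\alpha$ and $m=4^k$. Then $1/h\le m$ and $1/h=o(m)$. In any dimension, let $Q(p)$ be the cube of centre $p$ and half-side $3h$.

Call a coordinate *free* if it is driven by the potential $2\delta|\cdot|$ alone. It then moves against its sign by an amount uniform in $[h,3h]$, and never leaves $[-3h,3h]$ once there. Consequently, if we add to $2\delta\|v\|_1$ the function
$$\ell_{p,p'}(v)=2\delta\big(\|v-p\|_1-\|v\|_1+\|p\|_1\big)-\langle p'-p,v-p\rangle/\alpha,$$
then one noisy step sends $Q(p)$ into $Q(p')$. We ignore kinks, which the iterates almost surely avoid.

**The potential.** For $0\le i\le m$, set
$$p_i=(\kappa(i/m),\alpha),\qquad p_{m+1+i}=(\kappa(1-i/m),2\alpha),\qquad p_{2m+2}=p_0.$$
Consecutive points of this cycle are at distance $\alpha$, and distinct points at distance at least $\alpha$. Prescribe:

- $\Phi(w)=\ell_{p_i,p_{i+1}}(w)$ on $Q(p_i)$, for $0\le i\le2m+1$;
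- $\Phi(w)=\ell_{0,p_0}(w)$ on the entry box $[-3h,3h]^2\times[h,3h]\subset Q(0)$;
- $\Psi(a,w)=\ell_{i/m,(i+1)/m}(a)$ on $Q(i/m)\times Q(p_i)$, for $0\le i<m$.

Each formula is $O(1)$-Lipschitz and is $O(h)$ on its box $Q$. Extend it by clipping it between $\pm\Lambda\big(h/2-\operatorname{dist}_\infty(\cdot,Q)\big)_+$, where $\Lambda$ is a large absolute constant. Let $\Phi$ and $\Psi$ be the sums of these extensions over all boxes and all $k$. Within each sum the supports are disjoint: those of generation $k$ are separated from each other, and have heights in $[h/2,3\alpha]$. Put
$$V(u)=2\delta\sum_{i=1}^4\min(|u_i|,3)+\Phi(w)+\Psi(a,w).$$

**Regularity.** The function $V$ is bounded and Lipschitz. It has finitely many affine pieces on each of the sets $\{w_3\le0\}$, $\{3^{-k-9}\le w_3\le3^{1-k}\}$ and $\{w_3\ge3^{-19}\}$, which cover $\mathbb R^4$. Its kinks lie in countably many hyperplanes, so $r$ is regular.

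Away from the arcs $(\kappa(a),0)$ and $(a,\kappa(a),0)$ respectively, $\Phi$ and $\Psi$ are locally piecewise affine, hence path differentiable. It remains to see that an absolutely continuous curve has zero velocity at almost every time it spends on such an arc, since the chain rule is trivial at those times.

Suppose its velocity is $v\ne0$ at a density point $s$ of those times. Fix an integer $N$, and choose such times $s+j\varepsilon+o(\varepsilon)$ for $0\le j\le N$. Consecutive arc parameters differ by $\asymp(\varepsilon\|v\|)^{1/\beta}$, and the first and last by $\asymp(N\varepsilon\|v\|)^{1/\beta}$. The triangle inequality gives $N^{1/\beta}=O(N)$, which is false for large $N$. So $V$ is path differentiable.

**Dynamics.** Run the scheme with step $\alpha=3^{-k}$. All coordinates are free until the height becomes positive, which takes between $1/(3h)$ and $2/h+1$ steps. By then the other three coordinates lie in $[-3h,3h]$.

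On first reaching $[-3h,0)$, the height either lies in $[-3h/2,0)$ or moves there with probability at least $1/4$. From there it jumps into $[h,3h]$ with probability at least $1/4$. So with probability at least $1/16$, $w$ lands in the entry box, and the iterate reaches $Q(0)\times Q(p_0)$ by time $3/h$.

On this event the projection never acts, and $w$ runs through the cubes $Q(p_i)$ forever, with period $2m+2$. During the first $m$ steps of each period, $a$ is carried from $Q(0)$ to $Q(1)$. It is then free. It falls back to $Q(0)$ within $1/h\le m$ steps and stays there until the next period.

During each fall, $w$ stays within $o(1)$ of $(\kappa(1),0)$ as $k\to\infty$, because $1/h=o(m)$. The iterate therefore spends at least $1/(7h)$ steps within $o(1)$ of the segment $I=[\frac14,\frac34]\times\{(\kappa(1),0)\}$. Near $I$ we have $\Psi=0$ and $\partial_aV=2\delta$, so $\eta:=\frac12d(I,\mathcal C_3)>0$.

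Each fall takes place within a deterministic window of $4/h$ consecutive times. For large $k$, each such window thus contains a time $t$ with $p_\alpha(t)\ge\frac1{16}\cdot\frac1{28}$. Hence $\limsup_tp_\alpha(t)\ge1/448$ along $\alpha=3^{-k}\to0$, and (10) fails.
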